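# A Short Proof of the Accuracy Estimate for Optimization in the Tensor Train Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method `optima_tt_max` of Chertkov, Ryzhakov, Novikov and Oseledets searches for an element of largest modulus in a tensor train, keeping $K$ candidates per core. Its worst-case accuracy was originally derived from an interpretation of the method in terms of marginal distributions. We give a direct proof that follows one number, the largest row norm of the working matrix, and compares the run with a run that discards nothing. A single chain of inequalities gives the estimate for every $K$ and every way of breaking ties. Tensors with ranks at most two show that the constant is optimal for each $K$.

---

**THE TENSOR TRAIN (TT) FORMAT** [1] stores a multidimensional array as a product of small matrices. Each element is then cheap to evaluate, but there are usually too many elements to inspect them all. The method `optima_tt_max` [2] looks for the largest one in a single sweep. The main theorem of [2], its Theorem 4, says that with one candidate the square of the returned element falls short of the optimum by a factor of at most $N_2\cdots N_d$, where $N_i$ are the mode sizes. Its proof rests on two earlier theorems, which identify the numbers computed by the method with marginal probabilities. The extension to several candidates is only sketched there. This note contributes the following:

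- We prove the accuracy theorem without marginal distributions and without the two preparatory theorems.
- We obtain the estimate for every number of candidates from the same argument.
- We show by an explicit example that the estimate is sharp for every number of candidates.

References to statements and formulas of [2] follow its arXiv version.

## BACKGROUND

A TT-tensor $\mathcal Y\in\mathbb R^{N_1\times\cdots\times N_d}$ is specified by cores $\mathcal G_i\in\mathbb R^{R_{i-1}\times N_i\times R_i}$, where $R_0=R_d=1$. In terms of the slices $G_i(n)=\mathcal G_i[:,n,:]$, its elements are

$$
\mathcal Y[n_1,\ldots,n_d]=G_1(n_1)\,G_2(n_2)\cdots G_d(n_d). \tag{1}
$$

We write $\mathcal P=\mathcal Y\odot\mathcal Y$ for the tensor of squared elements and $\|\cdot\|$ for the Euclidean norm. Empty products equal $1$.

Placing the slices of a core side by side gives its unfolding

$$
G_i=\begin{pmatrix}G_i(1)&G_i(2)&\cdots&G_i(N_i)\end{pmatrix}\in\mathbb R^{R_{i-1}\times N_iR_i}.
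$$

The method begins with the usual orthogonalization sweep. It leaves $\mathcal Y$ unchanged and makes the rows of all unfoldings after the first orthonormal:

$$
G_iG_i^T=I,\qquad i=2,\ldots,d. \tag{2}
$$

For completeness, the Appendix describes and verifies this sweep.

## MAIN IDEA

A step of the method multiplies rows by a matrix, cuts them into pieces, and selects the longest pieces. By (2), multiplication does not change the largest row norm. Selection does not change it either. So only the effect of cutting has to be estimated.

### Description of the algorithm

The following is Algorithm 1 of [2], with its index matrix recorded as labels on the rows.

> **Algorithm 1** (`optima_tt_max`). The input is a TT-tensor $\mathcal Y$ and an integer $K\ge1$.
>
> 1. Orthogonalize the cores, so that (2) holds.
> 2. Let $Q_0=(1)$, and give its only row the empty label.
> 3. For $i=1,\ldots,d$:
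>    - **Multiply** each row $\mathbf q$ of $Q_{i-1}$ by $G_i$.
>    - **Cut** $\mathbf qG_i$ into the pieces $\mathbf qG_i(n)$, $n=1,\ldots,N_i$. The label of a piece is the label of $\mathbf q$ followed by $n$.
>    - **Select** from all these pieces the $K$ of largest norm as the rows of $Q_i$. If there are at most $K$ pieces, keep them all.
> 4. Return the label $\widetilde{\mathbf i}$ of a row of $Q_d$ of largest norm.

Ties may be broken arbitrarily. In the analysis we also allow $K=\infty$, which means that nothing is discarded. All runs use the same orthogonalized cores.

### The largest row norm

Let $m_i(K)$ be the largest squared norm of a row of $Q_i$ in a run with $K$ candidates.

**Lemma 1.** *For $1\le K\le\infty$ and $2\le i\le d$,*

$$
m_i(K)\le m_{i-1}(K)\le N_i\,m_i(K). \tag{3}
$$

*Proof.* By (2), every row vector $\mathbf q$ of length $R_{i-1}$ satisfies

$$
\|\mathbf q\|^2=\|\mathbf qG_i\|^2=\sum_{n=1}^{N_i}\|\mathbf qG_i(n)\|^2. \tag{4}
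$$

This sum lies between its largest term and $N_i$ times that term. Taking the maximum over the rows $\mathbf q$ of $Q_{i-1}$ gives (3), because selection keeps a piece of largest norm. ∎

## ACCURACY OF THE ALGORITHM

**Theorem 1.** *Let $\widetilde{\mathbf i}$ be the output of Algorithm 1, and let $\mathbf i^*$ maximize $\mathcal P$. If $1\le j\le d$ and $N_1\cdots N_{j-1}\le K$, then*

$$
\mathcal P[\widetilde{\mathbf i}]\ \ge\ \frac{\mathcal P[\mathbf i^*]}{N_{j+1}\cdots N_d}. \tag{5}
$$

*Proof.* By (1), each row of $Q_d$ is the element of $\mathcal Y$ named by its label. Hence $m_d(K)=\mathcal P[\widetilde{\mathbf i}]$ and $m_d(\infty)=\mathcal P[\mathbf i^*]$. Since $N_1\cdots N_{j-1}\le K$, nothing is discarded before step $j$. Both runs therefore select from the same pieces at that step, and $m_j(K)=m_j(\infty)$. Applying the left half of (3) to one run and the right half to the other, we get

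$$
m_d(\infty)\ \le\ m_j(\infty)\ =\ m_j(K)\ \le\ N_{j+1}\cdots N_d\;m_d(K). \qquad ∎
$$

All three accuracy statements of [2] are special cases.

**Corollary 2** (Theorem 4 and Corollaries 5 and 6 of [2]).

1. *For $K=1$, we have $\mathcal P[\widetilde{\mathbf i}]\ge\mathcal P[\mathbf i^*]/(N_2\cdots N_d)$.*
2. *If the first $j$ indices of $\mathcal Y$ are merged into one before the algorithm is run, then (5) holds for every $K\ge1$.*
3. *If $N_1\cdots N_{j-1}\le K<N_1\cdots N_j$, then (5) holds.*

*Proof.* Part 1 is the case $j=1$ of Theorem 1. Part 2 is the same case for the merged tensor, which has the same elements and has mode sizes $(N_1\cdots N_j),N_{j+1},\ldots,N_d$. Part 3 is contained in the statement of the theorem. ∎

If $K\ge N_1\cdots N_{d-1}$, then Theorem 1 with $j=d$ says that the method is exact. For every smaller $K$, the next result shows that the constant in part 3 cannot be improved. It is not needed for the estimates above, and its proof is in the Appendix.

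**Theorem 3.** *Suppose that $N_1\cdots N_{j-1}\le K<N_1\cdots N_j$ and $1\le t^2<N_{j+1}\cdots N_d$. Then there is a tensor with TT-ranks at most $2$ for which $\mathcal P[\mathbf i^*]=t^2$ and $\mathcal P[\widetilde{\mathbf i}]=1$, however ties are broken.*

## RELATED WORK

The algorithm and the estimates in Corollary 2 are due to Chertkov, Ryzhakov, Novikov and Oseledets [2], whose proof is the only earlier one we know. The two elementary facts behind Lemma 1 also occur there, applied to marginal sums: a maximum is at least an average (their formula (10)), and a sum of nonnegative terms is at least each term (their formula (12)). Sharpness for $K=1$ is asserted in [2] without an example.

Identity (4) is standard for matrix product states in canonical form, and it underlies the perfect sampling of Ferris and Vidal [3]. Recent descriptions of the top-$K$ search, by Dektor, Dumitrescu and Yang [4] and by Salloum et al. [5], present it through marginal distributions, as [2] does.

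Algorithm 1 is a beam search, and we use two ideas familiar from that subject. The first is that scores do not increase when a candidate is extended, which is the basis of stopping rules and exact search in [6, 7]. This corresponds to the left half of (3). The second is to regard exhaustive search as a beam of infinite width; see, e.g., [8].

## DISCUSSION

The proof in [2] has three stages. Its Theorem 1 contracts the train with itself to express sums of $\mathcal P$ over trailing indices as squared norms. Its Theorem 2 constructs TT-representations for conditional distributions and shows, step by step, that the algorithm ranks candidates by these sums. Its Theorem 4 then estimates the sums along the returned multi-index. The case $K>1$ requires a further reduction by merging indices and a modified estimate, which is left to the reader.

The argument above replaces all of this by Lemma 1 and one chain of inequalities. It never identifies a row norm with a sum of tensor elements, and its only summation is (4), over the slices of one core. The elements of $\mathcal Y$ enter only at the last step, where the rows are those elements by definition.

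Following the largest row, rather than the returned multi-index, is what removes the extra work for $K>1$. Along the returned multi-index the one-step estimate can fail. For example, take $K=2$ and the $2\times2\times2$ tensor with

$$
\mathcal Y[1,:,:]=\begin{pmatrix}3&3\\4&0\end{pmatrix},\qquad \mathcal Y[2,:,:]=0.
$$

The output is $(1,2,1)$. The rows labelled $(1)$ and $(1,2)$ have squared norms $34$ and $16$, and $16<34/2$. The largest rows give $m_1(2)=34$ and $m_2(2)=18$, in agreement with (3).

## CONCLUSION

At each step $i\ge2$ of `optima_tt_max`, the largest squared row norm does not grow, and it shrinks by a factor of at most $N_i$. Applied to the actual run and to the run that discards nothing, this observation yields the sharp worst-case estimate for every number of candidates.

## APPENDIX

### Orthogonalization of the TT-cores

We use the thin RQ decomposition, that is, the QR decomposition of the transpose [9]: every real $p\times s$ matrix is a product $LU$, where $U$ has $\min(p,s)$ orthonormal rows. The sweep runs over $i=d,d-1,\ldots,2$. At step $i$ it factors $G_i=LU$, replaces $G_i$ by $U$, and replaces each slice $G_{i-1}(n)$ by $G_{i-1}(n)L$. The rank $R_{i-1}$ becomes the number of rows of $U$.

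**Lemma 2.** *The sweep preserves $\mathcal Y$, and the resulting cores satisfy (2).*

*Proof.* Split $U$ into $N_i$ blocks $U(n)$, so that $G_i(n)=LU(n)$. Step $i$ only moves $L$ from one factor of (1) to the adjacent factor, so the product is unchanged. After this step $G_iG_i^T=UU^T=I$, and later steps do not touch core $i$. ∎

### Proof of Theorem 3

Let $D(1)=\operatorname{diag}(1,1)$, and let $D(n)=\operatorname{diag}(1,0)$ for $n>1$. Define

$$
\mathcal Y[n_1,\ldots,n_d]=\begin{pmatrix}1&1\end{pmatrix}D(n_1)\cdots D(n_j)\begin{pmatrix}1&0\\-1&t\end{pmatrix}D(n_{j+1})\cdots D(n_d)\begin{pmatrix}1\\1\end{pmatrix}.
$$

Absorbing the constant factors into neighbouring slices gives a TT-representation with ranks at most $2$. The product equals $1-a+tab$, where $a$ is the indicator of $n_1=\cdots=n_j=1$ and $b$ is the indicator of $n_{j+1}=\cdots=n_d=1$. Thus $\mathcal P[\mathbf i^*]=t^2$, and every element with $a=0$ equals $1$.

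Run Algorithm 1 on this tensor. Nothing is discarded before step $j$, so all $N_1\cdots N_j$ labels occur among the pieces at that step. Applying (4) for $i=j+1,\ldots,d$ shows that the squared norm of such a piece is the sum of $\mathcal P$ over all multi-indices that extend its label. This sum is $t^2$ for the label $(1,\ldots,1)$, and it is $N_{j+1}\cdots N_d>t^2$ for every other label.

There are $N_1\cdots N_j-1\ge K$ other labels, so $(1,\ldots,1)$ is discarded. The output therefore has $a=0$, and $\mathcal P[\widetilde{\mathbf i}]=1$. ∎
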